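\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\aff}{aff}

\title{Exact Topological Expressivity of ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which vectors of Betti numbers occur for the decision region of a ReLU neural network with a given architecture. Ergen and Grillo bounded how large the individual Betti numbers can be, with different exponents from above and from below. We show that, up to a small change of the widths, the attainable vectors are the lattice points of an explicit simplex. For input dimension $d$ and large widths $n_1,\dots,n_L$, it is given by $\sum_k \beta_k/\binom{d-1}{k}\le 2^{-d}\prod_\ell (n_\ell^d/d!)$. Every lattice point with $\beta_0\geq1$ in a slightly smaller simplex is attained exactly, by a region homotopy equivalent to a wedge of spheres, and no point outside a slightly larger simplex is attained. The error terms are explicit in the dimension, the depth and the widths. For networks with bottlenecks or high-dimensional inputs we obtain bounds whose logarithms agree up to an absolute constant factor. As a consequence, the number of neurons needed to produce prescribed Betti numbers is determined up to an absolute constant factor.
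\end{abstract}

\section{Introduction}

The depth and the widths of a neural network are fixed before it is trained, and this choice already decides which classifiers are within reach. For binary classification, one way to describe this reach is through the shape of the sets that the network can separate from their complement. Experiments indicate that this shape matters: trained networks simplify the topology of their data layer by layer \cite{NZL}, and data with more components and holes call for larger architectures \cite{GS}.

Let $\sigma(t)=\max\{0,t\}$, applied to vectors coordinatewise. A \emph{ReLU neural network} (NN) with \emph{architecture} $A=(d,n_1,\dots,n_L,1)$, $L\ge1$, computes a function
\[F=T_{L+1}\circ\sigma\circ T_L\circ\dots\circ\sigma\circ T_1\colon\R^d\to\R,\]
where $T_\ell\colon\R^{n_{\ell-1}}\to\R^{n_\ell}$ is affine, $n_0=d$ and $n_{L+1}=1$. Its \emph{width} is $\max\{n_1,\dots,n_L\}$ and its \emph{size} is $n_1+\dots+n_L$. We write $\cF_A$ for the set of these functions. The \emph{decision region} of $F$ is $\{F\le0\}\subseteq\R^d$. Its Betti number $\beta_0$ counts its components, and $\beta_1,\dots,\beta_{d-1}$ count its holes of the various dimensions.

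If a network is to reproduce a class of data, then its decision region must have the same Betti numbers as that class. It does not suffice that they are at least as large. We therefore study the set of all vectors that an architecture can produce.

\begin{definition}
Following Ergen and Grillo \cite{EG}, the \emph{topological expressivity} of $F$ is the vector $\beta(F)=(\beta_0(F),\dots,\beta_{d-1}(F))$ of Betti numbers of $\{F\le0\}$. We put $\cB(A)=\{\beta(F):F\in\cF_A\}$. For $b=(b_0,\dots,b_{d-1})\in\N_0^d$ with $b_0\ge1$, we say that $F$ \emph{realizes} $b$ if $\{F\le0\}$ is homotopy equivalent to a wedge of $b_0-1$ copies of $S^0$ and $b_k$ copies of $S^k$, $0<k<d$. In this case $\beta(F)=b$.
\end{definition}

The condition $b_0\ge1$ only excludes the empty region.

\subsection{Main Results}

Let $M=\prod_{\ell<L}2\lfloor n_\ell/2d\rfloor$. For $n_L\ge4d$, Ergen and Grillo \cite{EG} obtain networks with $\beta_0\in\Omega(M^dn_L)$ and $\beta_k\in\Omega(M^kn_L)$ for $0<k<d$.\footnote{Their construction appears to give the slightly better order $M^{k+1}n_L$. This does not affect the comparison.} Their upper bounds are $O((\prod_\ell n_\ell)^d)$ for $k\in\{0,d-1\}$ and $O((\prod_\ell n_\ell)^{d^2})$ for the other $k$. For $d\geq2$ the bounds match in no degree, and they do not tell whether a given vector occurs.

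Our main result describes $\cB(A)$ from the inside and from the outside. Put
\[\|b\|=\sum_{k=0}^{d-1}\frac{b_k}{\binom{d-1}{k}},\qquad V(A)=\frac1{2^d}\prod_{\ell=1}^L\frac{n_\ell^d}{d!}.\]

\begin{theorem}\label{thm:main}
Let $A=(d,n_1,\dots,n_L,1)$ and $n=\min\{n_1,\dots,n_L\}$.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge100d$, then every $b\in\N_0^d$ with $b_0\ge1$ and
\[\|b\|\le\bigl(1-8\sqrt{d/n}\bigr)^{dL}\,V(A)\]
is realized by some $F\in\cF_A$.
\item For arbitrary widths, every $b\in\cB(A)$ satisfies $\|b\|\le(1+6d/n)^{dL}\,V(A)$.
\end{enumerate}
\end{theorem}

Both factors in front of $V(A)$ tend to $1$ if $d^3L^2/n\to0$. In this regime the Betti numbers of all degrees draw on a common budget $V(A)$. A hole of degree $k$ costs $1/\binom{d-1}{k}$, and there is no other restriction. In particular, the largest value of $\beta_k$ is $(1+o(1))\binom{d-1}kV(A)$. For fixed $d$ and $L$, all Betti numbers can be of order $(\prod_\ell n_\ell)^d$ at the same time, and none can be of larger order.

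Read in the other direction, the theorem says how wide a network has to be, with an error term in which the depth does not appear.

\begin{cor}\label{cor:width}
Let $b\in\N_0^d$ with $b_0\ge1$, let $L\ge1$, and put $x=(d!)^{1/d}(2^d\|b\|)^{1/(dL)}$. The smallest width of an NN $F\colon\R^d\to\R$ with $L$ hidden layers and $\beta(F)=b$ lies between $x-6d$ and $\lceil(\sqrt x+10\sqrt d)^2\rceil$.
\end{cor}

Our method also applies when some or all layers are narrower than the input. The lower bound of \cite{EG} does not cover this case. Put
\[r_\ell=\min\{d,n_1,\dots,n_\ell\},\qquad H(A)=\sum_{\ell=1}^Lr_\ell\log_2\frac{2n_\ell}{r_\ell}.\]

\begin{cor}\label{cor:all}
Let $d$ and $L$ be arbitrary and $n_1,\dots,n_L\ge14$. Every $b\in\cB(A)$ satisfies $\sum_kb_k\le2^{3H(A)}$. Conversely, $b\in\N_0^d$ is realized by some $F\in\cF_A$ whenever $b_0\ge1$, $b_k=0$ for $k\ge\lfloor n_1/14\rfloor$, and $\sum_kb_k\le2^{H(A)/168}$.
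\end{cor}

Finally, it is shown in \cite{EG} that for fixed $d$, size $O(\log\sum_kb_k)$ suffices to achieve $\beta_k(F)\ge b_k$ for all $k$. We achieve equality, with constants that do not depend on $d$, and we prove a matching lower bound.

\begin{cor}\label{cor:size}
Let $b\in\N_0^d$ with $b_0\ge1$, let $B=\sum_kb_k$ and $e=1+\max\{k:b_k>0\}$. The smallest size of an NN $F\colon\R^d\to\R$ with $\beta(F)=b$ lies between $\max\{e,\log_3B\}$ and $14(e+\log_2B)$.
\end{cor}

\subsection{Related Work}

\subsubsection{Topology and Neural Networks}

Bianchini and Scarselli \cite{BS} compared shallow and deep networks by the sum of the Betti numbers of their decision regions, and Guss and Salakhutdinov \cite{GS} investigated individual Betti numbers experimentally. The work closest to ours is \cite{EG}. From it we take the problem and the overall plan of folding the input space and then carving holes into it. Lee and Ye \cite{LY} bound sufficient widths in terms of Betti numbers for convex sets with convex holes. Beshkov \cite{Be} obtains wedges of spheres with prescribed Betti numbers as \emph{images} of vector-valued networks, with a number of neurons linear in the Betti numbers.

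We use several tools from the polyhedral study of ReLU networks. The canonical polyhedral complex and its transversality are due to Grigsby and Lindsey \cite{GL}, and Masden \cite{Ma} showed that its dual is generically a cubical complex. Piecewise linear Morse theory for these networks is developed in \cite{GLM}. The pairing of cells in our lower bound is a matching in the sense of Forman's discrete Morse theory \cite{Fo}.

The weights in $\|b\|$ are those of the LYM inequality. They enter through the theorem of Bj\"orner and Kalai \cite{BK} that relates Betti numbers of simplicial complexes to Sperner families. We include a short proof of the consequence we need, based on the local LYM inequality in the exterior algebra of Scott and Wilmer \cite{SW}.

\subsubsection{Expressivity of ReLU Neural Networks}

Composing zigzag maps to fold the input space is the technique behind the lower bounds on linear regions of Mont\'ufar et al.\ \cite{MPCB} and the depth separations of Telgarsky \cite{Te}. Folding each coordinate separately, as in \cite{MPCB,EG}, gains a factor of about $(n_\ell/d)^d$ per layer. We fold along many directions in general position and gain about $n_\ell^d/d!$. The effect of narrow layers on the number of linear regions was identified by Serra et al.\ \cite{STR}, and their rank argument is the reason for the numbers $r_\ell$ above.

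\subsection{Notation and Definitions}

We write $[n]=\{1,\dots,n\}$, and CPWL means continuous and piecewise linear with finitely many pieces. Homology has real coefficients. For an open set $O$ in an affine space of dimension $e\geq1$ we put $\|\beta(O)\|=\sum_{k<e}\beta_k(O)/\binom{e-1}k$. The Euclidean norm is $|\cdot|$.

The \emph{cells} of a polyhedral complex are nonempty closed polyhedra, and their relative interiors are its \emph{open cells}. An arrangement of hyperplanes is \emph{simple} if any of its hyperplanes that have a common point have linearly independent normals. We put $R(q,e)=\sum_{i\le e}\binom qi$.

We often use the following fact. A CPWL function $\R\to\R$ that is constant near $-\infty$ and has breakpoints $t_1,\dots,t_p$ is a constant plus a linear combination of the $p$ neurons $\sigma(t-t_j)$.

The main text states and explains the steps. Complete proofs are in the appendix.

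\section{Lower Bound}\label{sec:lower}

Our network has two tasks. First, it creates a polyhedral subdivision of $\R^d$ with many vertices. Second, it counts how many walls of this subdivision pass close to the input, by adding up narrow tent functions. The points where the count is at most $k+\frac12$ form a thickened $k$-skeleton of the dual complex, and such a skeleton has reduced homology only in degree $k$. If the threshold decreases step by step along a linear function, the degrees can be mixed in any proportion. Giving the tents slightly different heights then allows us to add the spheres one at a time.

We begin with the second task, for which only the following structure matters. The \emph{pieces} of a finite set $Z\subset\R$ are its points and the components of $\R\setminus Z$.

\begin{definition}
A \emph{wall system} on $\R^d$ is a sequence $(u_i,Z_i)_{i\in[N]}$ of functions $u_i\colon\R^d\to\R$ and nonempty finite sets $Z_i\subset\R$ such that
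\[u_i=(\text{an affine function})+\sum_{j<i}s_{ij}\circ u_j,\]
where $s_{ij}\colon\R\to\R$ is CPWL with all breakpoints in $Z_j$. An \emph{open cell of level $i$} is a nonempty set $\bigcap_{j\le i}u_j^{-1}(J_j)$, where $J_j$ is a piece of $Z_j$. The system is \emph{transversal} if no $u_i$ is constant with a value in $Z_i$ on an open cell of level $i-1$.
\end{definition}

The function $u_i$ is affine on each open cell of level $i-1$. Hence, as for the canonical polyhedral complex \cite{GL}, the open cells of level $N$ are those of a polyhedral complex $\cC$ with support $\R^d$. For a vertex $v$ of $\cC$ let $I(v)=\{i:u_i(v)\in Z_i\}$. We call $v$ \emph{flat} if all $u_i$ with $i\in I(v)$ are affine near $v$.

A single tent costs three neurons, but $a$ adjacent tents cost only $2a+1$. We therefore allow \emph{multiplicities} $a_i\in\N$ and define, for $\eta>0$,
\[Z_i^\eta=Z_i+\{0,2\eta,\dots,2(a_i-1)\eta\},\qquad\varphi_i(t)=\sigma\bigl(1-\dist(t,Z_i^\eta)/\eta\bigr).\]
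The \emph{weight} of a vertex is $w(v)=\prod_{i\in I(v)}a_i$. The next proposition is the core of the paper.

\begin{prop}\label{prop:carve}
Consider a transversal wall system with multiplicities that has at least one vertex. Let $W$ be the total weight of its flat vertices and $w^*$ the largest weight of any vertex. Let $b\in\N_0^d$ satisfy $b_0\ge1$ and $\|b\|\le W-dw^*$. Then for every sufficiently small $\eta>0$, the vector $b$ is realized by a function
\begin{equation}\label{eq:F}
F=\sum_{i=1}^Nc_i\,\varphi_i\circ u_i+\psi\circ\tau,
\end{equation}
where $c_i\in(0,1)$, the map $\tau\colon\R^d\to\R$ is linear, and $\psi\colon\R\to[-N,\infty)$ is CPWL, constant near $-\infty$, and has at most $4d+1$ breakpoints.
\end{prop}

We turn to the first task. Let $Y_m=\{0\}\cup\{1,3,\dots,2m+1\}\cup\{2m+2\}$. Let $s_m$ be the CPWL function with breakpoints $Y_m$ that vanishes outside $(0,2m+2)$ and satisfies $s_m(2j+1)=(-1)^j$ for $0\le j\le m$. It maps each of its $m$ \emph{laps} $(2j-1,2j+1)$, $j\in[m]$, affinely onto $(-1,1)$. Since $s_m$ has compact support, zigzags in many directions can be added without disturbing each other.

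\begin{lemma}\label{lem:fold}
Let $K>d$, $m\ge1$, and let $B\subset\R^d$ be bounded. There are affine functions $\alpha_1,\dots,\alpha_K\colon\R^d\to\R$ and vectors $\zeta_1,\dots,\zeta_K\in\R^d$ such that
\[h(x)=\sum_{i=1}^Ks_m(\alpha_i(x))\,\zeta_i\]
maps each of $\binom Kdm^d$ disjoint open parallelotopes by an invertible affine map onto a superset of $B$, and no $\alpha_i$ takes a value in $Y_m$ on these parallelotopes. This remains true, with slightly translated parallelotopes, if small constants are added to the $\alpha_i$.
\end{lemma}

We compose $L-1$ such maps and place $K$ hyperplanes of multiplicity $a$ in the last layer. The function \eqref{eq:F} then needs a tent on every fold of every earlier layer. These tents are cheap. All but two folds of a zigzag lie where $|s_m|=1$, so two neurons in the following layer produce their tents at once. This gives an explicit bound.

\begin{theorem}\label{thm:lower}
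Let $K>d$ and $a,m_1,\dots,m_{L-1}$ be positive integers such that $n_\ell\ge K(m_\ell+9)+5d$ for $\ell\in[L-1]$ and $n_L\ge K(2a+3)+5d$. Then every $b\in\N_0^d$ with $b_0\ge1$ and
\[\|b\|\le\binom{K-1}{d}^L(a\,m_1\cdots m_{L-1})^d\]
is realized by some $F\in\cF_A$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\xi=\sqrt{d/n}\le\frac1{10}$ and $K=\lceil\sqrt{dn}/3\rceil$. Then $K>d$ and
\[\frac dK\le3\xi,\qquad\frac{5d+10K}{n}\le\frac{10}3\xi+15\xi^2\le5\xi.\]
Put $y_\ell=(n_\ell-5d)/K-10$. Then
\[(K-d)y_\ell\ge(1-3\xi)(1-5\xi)n_\ell\ge(1-8\xi)n_\ell>0.\]
The largest integers $m_\ell$ and $a$ allowed in Theorem~\ref{thm:lower} satisfy $m_\ell\ge y_\ell$ and $2a\ge y_L$, so they are positive. The claim follows from $\binom{K-1}d\ge(K-d)^d/d!$.
\end{proof}

Replacing each $T_\ell(x)=A_\ell x+\mathbf b_\ell$ by $tA_\ell x+t^\ell\mathbf b_\ell$ with $t>0$ multiplies $F$ by $t^{L+1}$. Hence all weights can be taken in $[-1,1]$ without changing the decision region.

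\section{Upper Bound}\label{sec:upper}

A network with one hidden layer is convex on each cell of the arrangement formed by its neurons with negative output weight. The following statement turns this convexity into a joint bound on all Betti numbers.

\begin{prop}\label{prop:convex}
Let $e\ge1$ and let $O\subseteq\R^e$ be an open set whose intersection with every cell of a simple arrangement of at most $q$ hyperplanes is convex. Then $\|\beta(O)\|\le R(q,e)$.
\end{prop}

Alexander duality exchanges the degrees $k$ and $d-1-k$, which have the same weight. It also exchanges the roles of positive and negative output weights. So only about half of the last layer has to be counted, and this explains the factor $2^{-d}$ in $V(A)$. For a deep network we apply Proposition~\ref{prop:convex} inside each open cell of the first $L-1$ layers and add up the results using cohomology with compact supports.

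\begin{prop}\label{prop:upper}
For every architecture $A$ and every $F\in\cF_A$,
\[\|\beta(F)\|\le\frac1{2^d}\prod_{\ell=1}^L\frac{(n_\ell+6d)^d}{d!}\qquad\text{and}\qquad\sum_k\beta_k(F)\le\prod_{\ell=1}^L\sum_{i=0}^{r_\ell}2^i\binom{n_\ell}i.\]
\end{prop}

The second inequality is a plain count of cells. The first implies Theorem~\ref{thm:main}(ii).

\begin{proof}[Proof of Corollary~\ref{cor:width}]
By definition, $\|b\|=2^{-d}(x^d/d!)^L$. If an NN of width $n$ has $\beta(F)=b$, then $n+6d\ge x$ by Proposition~\ref{prop:upper}. If $\sqrt n\ge\sqrt x+10\sqrt d$, then $n\ge100d$ and $n-8\sqrt{dn}\ge x$, so Theorem~\ref{thm:main}(i) applies to $(d,n,\dots,n,1)$.
\end{proof}

\section{Extensions of the Results}\label{sec:ext}

\paragraph{Narrow Layers and Bottlenecks.}
Proposition~\ref{prop:carve} can also be applied to a rectangular grid. The tents of each coordinate are then computed separately, by the folding of \cite{MPCB}. Once they are finished, they join a running sum that is carried by a single neuron. The number $e_\ell$ of coordinates still being processed may therefore drop from layer to layer.

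\begin{theorem}\label{thm:grid}
Let $d\ge e_1\ge\dots\ge e_L\ge1$ and $m_1,\dots,m_L\ge1$ be integers, and put $e_{L+1}=0$. Suppose that
\[n_1\ge m_1(3e_1-2e_2)+4e_1+1,\qquad n_\ell\ge m_\ell(3e_\ell-2e_{\ell+1})+1\quad(2\le\ell\le L).\]
Then $b\in\N_0^d$ is realized by some $F\in\cF_A$ whenever $b_0\ge1$, $b_k=0$ for $k\ge e_1$, and $\sum_kb_k\le\prod_\ell m_\ell^{e_\ell}-e_1$.
\end{theorem}

Together with Proposition~\ref{prop:upper}, this yields Corollaries~\ref{cor:all} and~\ref{cor:size}.

\paragraph{Moderate Widths.}
For $e_1=\dots=e_L=d$, each layer with $1<\ell<L$ contributes the factor $\lfloor(n_\ell-1)/d\rfloor^d$. Thus, with one more neuron per inner layer and wider first and last layers, the growth in $L$ that \cite{EG} obtain for $\beta_0$ holds for the exact realization of arbitrary vectors. Inner layers of width $2d+1$ already give the factor $2^d$.

\section{Conclusion, Limitations and Outlook}

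For wide architectures, a single linear inequality decides whether prescribed Betti numbers can be produced, except in a thin strip along its boundary. For architectures with all widths at least $14$, we have determined the logarithm of the attainable total Betti number up to an absolute constant factor.

The two bounds in Theorem~\ref{thm:main} differ by a factor $\exp(O(dL\sqrt{d/n}))$. They therefore do not give the exact growth rate in $L$ at a fixed width, and we do not know whether the term of order $\sqrt{dx}$ in Corollary~\ref{cor:width} is necessary. We have not optimized the numerical constants. In contrast to \cite{EG}, we do not address stability under perturbations of the weights. Since our regions are wedges of spheres up to homotopy, it would also be interesting to know how much of the budget $V(A)$ can be spent on torsion or on nontrivial cup products.

\appendix

\section{Mathematical Background}

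\subsection{Polyhedral Geometry}

All cells of a finite polyhedral complex $\cP$ with support $\R^e$ have the same lineality space. So if $\cP$ has a vertex, then every cell has one.

We call $\cP$ \emph{simple} if, for each cell $P$ of codimension $j$, the cells containing $P$ form under reverse inclusion the poset of nonempty faces of a $j$-cube. The complex of a simple arrangement is simple. For simple $\cP$, the order complex of $\cP$ is the barycentric subdivision of a regular CW complex $\cP^*$. This \emph{dual complex} has one $j$-cube $P^*$ for each cell $P$ of codimension $j$, and $Q^*\subseteq P^*$ if and only if $P\subseteq Q$. For $X\subseteq\R^e$, the cubes $P^*$ with $P\cap X\ne\emptyset$ form a subcomplex $\cP^*(X)$.

A \emph{flat} of an arrangement is a nonempty intersection of some of its hyperplanes, including $\R^e$ itself. The next lemma uses the familiar ordering by distance from a generic point (cf.\ \cite{LP}).

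\begin{lemma}\label{lem:blocks}
The cells of a simple arrangement can be partitioned into a sequence of blocks, one for each flat, with the following properties. The block of a flat of codimension $j$ is $\{P_J:J\subseteq[j]\}$, where $\codim P_J=|J|$ and $P_J\subseteq P_{J'}$ if and only if $J'\subseteq J$. A cell that contains a member of a block lies in this block or in an earlier one.
\end{lemma}

\begin{proof}
Squared distances to distinct flats are distinct polynomials. So there is a point $p$ whose distances to the flats are pairwise different. Let $p_\Lambda$ be its orthogonal projection to the flat $\Lambda$. The point of a cell $P$ nearest to $p$ lies in the relative interior of a face of $P$, and hence equals $p_\Lambda$ for a unique $\Lambda$. Put $P$ in the block of $\Lambda$, and order the blocks by increasing distance. This gives the last property.

Let $\Lambda=\{\alpha_1=\dots=\alpha_j=0\}$ have codimension $j$, where the $\alpha_i$ define hyperplanes of the arrangement. The point $p_\Lambda$ lies on no further hyperplane, as otherwise it would be the projection to a smaller flat. We have $p_\Lambda-p=\sum_i\mu_i\nabla\alpha_i$ with all $\mu_i\ne0$, as otherwise it would be the projection to a larger flat. After changing signs of the $\alpha_i$, all $\mu_i$ are positive. Now $p_\Lambda$ is the nearest point of a cell $P\ni p_\Lambda$ if and only if $\sum_i\mu_i\alpha_i\ge0$ on $P$, that is, if and only if all $\alpha_i$ are nonnegative on $P$. These are the cells $P_J$ given near $p_\Lambda$ by $\alpha_i=0$ for $i\in J$ and $\alpha_i\ge0$ for $i\notin J$.
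\end{proof}

If the arrangement has at most $q$ hyperplanes and their normals span a space of dimension at most $r$, then it follows for $\lambda>0$ that
\begin{equation}\label{eq:faces}
\sum_P\lambda^{\codim P}=\sum_\Lambda(1+\lambda)^{\codim\Lambda}\le\sum_{i\le r}\binom qi(1+\lambda)^i .
\end{equation}

\subsection{Topology}

We use the following standard results.
\begin{itemize}
\item \emph{Nerve theorem} \cite[Theorem 10.6]{Bj}. If a simplicial complex is covered by finitely many subcomplexes, all of whose nonempty intersections are contractible, then it is homotopy equivalent to the nerve of the cover.
\item \emph{Alexander duality} \cite{Ha}. A finite union $Y\subset\R^d$ of polytopes satisfies $H^k(Y)\cong\widetilde H_{d-1-k}(\R^d\setminus Y)$.
\item \emph{Compact supports} \cite{Br}. An open set $O\subseteq\R^e$ satisfies $H_k(O)\cong H_c^{e-k}(O)$. For a closed subset $Y'$ of a locally compact Hausdorff space $Y$, the sequence $H_c^j(Y\setminus Y')\to H_c^j(Y)\to H_c^j(Y')$ is exact.
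\end{itemize}
Let $O\subseteq\R^d$ be open, and let $C$ run through the open cells of a finite polyhedral complex with support $\R^d$. Applying the last item to the intersections of $O$ with the skeleta gives
\begin{equation}\label{eq:sub}
\beta_k(O)\le\sum_C\beta_{k-\codim C}(O\cap C),
\end{equation}
where Betti numbers of negative degree are zero.

\begin{lemma}\label{lem:nerve}
Let $\cP$ be a simple complex with support $\R^e$, and let $X\subseteq\R^e$ be open or a finite union of polyhedra. If $X\cap P$ is empty or contractible for every cell $P$, then $X$ is homotopy equivalent to $\cP^*(X)$.
\end{lemma}

\begin{proof}
Triangulate $X$ so that all $X\cap P$ are subcomplexes. For a cell $Q$, let $\Delta_Q$ be the order complex of the cells $P\subseteq Q$ that meet $X$. It is a cone if $Q$ meets $X$, and it is empty otherwise. Moreover, $\Delta_Q\cap\Delta_{Q'}=\Delta_{Q\cap Q'}$. As $Q$ runs through the maximal cells, the sets $X\cap Q$ cover $X$ and the complexes $\Delta_Q$ cover the barycentric subdivision of $\cP^*(X)$. The two covers have the same nerve, and the nerve theorem applies to both.
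\end{proof}

Let $\Delta$ be a family of subsets of $[e]$ that is closed under taking subsets. Let $C_k(\Delta)\subseteq\bigwedge^k\R^e$ be spanned by the products $\bigwedge_{i\in J}\mathbf e_i$ with $J\in\Delta$ and $|J|=k$. Write $\iota_y$ for contraction with the vector $y$. With $\partial=\iota_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$, this is the augmented simplicial chain complex of $\Delta$, graded by cardinality. Let $h_k(\Delta)$ be the dimension of its homology in degree $k$. The next lemma is a consequence of \cite{BK}, and the inequality displayed in its proof is the local LYM inequality of \cite{SW}.

\begin{lemma}\label{lem:lym}
For $e\ge1$ we have $\sum_{k=0}^{e-1}h_k(\Delta)/\binom{e-1}k\le1$.
\end{lemma}

\begin{proof}
Let $\mathsf B_k\subseteq\mathsf Z_k$ be the boundaries and the cycles. They lie in $\bigwedge^k\mathbf 1^\perp$, the kernel of $\partial$ on $\bigwedge^k\R^e$. Let $\omega\in\mathsf Z_{k+1}$ and $\chi=\iota_{\mathbf e_i}\omega$. Then $\partial\chi=0$, and $\mathbf e_i\wedge\chi$ lies in $C_{k+1}(\Delta)$, being the sum of the terms of $\omega$ that contain $i$. Hence $\chi=\partial(\mathbf e_i\wedge\chi)\in\mathsf B_k$. By linearity, $\iota_y\mathsf Z_{k+1}\subseteq\mathsf B_k$ for all $y$.

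Now let $y$, $\omega$ and $\chi$ run through orthonormal bases of $\mathbf 1^\perp$, $\mathsf Z_{k+1}$ and $\mathsf B_k$. Since $\sum_y|\iota_y\omega|^2=k+1$ and $\sum_y|y\wedge\chi|^2=e-1-k$, we get
\[(k+1)\dim\mathsf Z_{k+1}=\sum_{y,\omega,\chi}\langle\iota_y\omega,\chi\rangle^2=\sum_{y,\omega,\chi}\langle\omega,y\wedge\chi\rangle^2\le(e-1-k)\dim\mathsf B_k.\]
Thus $\dim\mathsf Z_{k+1}/\binom{e-1}{k+1}\le\dim\mathsf B_k/\binom{e-1}k$ for $k\le e-2$. As $h_k=\dim\mathsf Z_k-\dim\mathsf B_k$, the sum telescopes to at most $\dim\mathsf Z_0\le1$.
\end{proof}

\section{Lower Bound}

\subsection{Proof of Proposition~\ref{prop:carve}}

We first describe a wall system near a vertex. The representation in the proof is the abs-normal form of \cite{Gr}.

\begin{lemma}\label{lem:chart}
Let $v$ be a vertex of a transversal wall system. Then $I(v)$ has exactly $d$ elements $i_1<\dots<i_d$, and the functions $z_m=u_{i_m}-u_{i_m}(v)$ map a neighborhood of $v$ homeomorphically onto a neighborhood of $0\in\R^d$. The inverse has the form
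\[x=v+\gamma_1(z_1)+\dots+\gamma_d(z_d),\]
where each $\gamma_m\colon\R\to\R^d$ is linear on both closed half-lines and $\gamma_d$ is linear. If $v$ is flat, then all $\gamma_m$ are linear.
\end{lemma}

\begin{proof}
Let $I(v)=\{i_1<\dots<i_p\}$. For $j\notin I(v)$, the function $s_{ij}$ is affine near $u_j(v)$. For $j=i_m$, the function $s_{ij}\circ u_j$ is near $v$ a linear combination of $1$, $z_m$ and $|z_m|$. By induction on $i$, the function $u_i-u_i(v)$ is therefore near $v$ a linear function of $x-v$ plus a linear combination of the $|z_m|$ with $i_m<i$. In particular,
\begin{equation}\label{eq:abs}
z_m=\mu_m(x-v)+\sum_{m'<m}\kappa_{mm'}|z_{m'}|
\end{equation}
with linear forms $\mu_m$ and real numbers $\kappa_{mm'}$.

Near $v$, the open cell of level $i_m-1$ through $v$ is given by $z_1=\dots=z_{m-1}=0$, or equivalently by the vanishing of $\mu_1,\dots,\mu_{m-1}$ at $x-v$. On it we have $z_m=\mu_m(x-v)$. By transversality, $\mu_m$ is not in the span of $\mu_1,\dots,\mu_{m-1}$. Since $\{v\}$ is an open cell, $p=d$. Solving \eqref{eq:abs} for $x$ gives the inverse, in which $|z_d|$ does not occur. If $v$ is flat, then $z$ is affine near $v$, and so is its inverse.
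\end{proof}

We now prove the proposition in five steps.

\paragraph{Step 1: The refined complex and the parameters.}
Choose a linear function $\tau$ that is injective on the vertices of $\cC$ and satisfies $\tau(\gamma_m(\pm1))\ne0$ for all $m$ at all vertices. Choose $\rho>0$ so small that the compact neighborhoods $U_v=\{v+\sum_m\gamma_m(z_m):z\in[-\rho,\rho]^d\}$ have three properties: Lemma~\ref{lem:chart} is valid on $U_v$, the intervals $\tau(U_v)$ are pairwise disjoint, and $u_i(U_v)\cap Z_i\subseteq\{u_i(v)\}$ for all $i$.

Let $\cD$ be the complex of the wall system $(u_i,Z_i^\eta)$. It refines $\cC$. We claim that the following hold for all small $\eta$.
\begin{enumerate}[label=(\alph*)]
\item We have $2a_i\eta<\rho$ for all $i$. On $U_v$, the function $\varphi_i\circ u_i$ vanishes for $i\notin I(v)$, and
\[\varphi_{i_m}\circ u_{i_m}=\sigma\bigl(1-\dist(z_m,\{0,2\eta,\dots,2(a_{i_m}-1)\eta\})/\eta\bigr).\]
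\item Every vertex of $\cD$ lies in the interior of some $U_v$.
\end{enumerate}
Claim (a) follows from the compactness of $U_v$.

For (b), let $y$ be a vertex of $\cD$ in the open cell $C$ of $\cC$. All $u_i$ are affine on $C$. So there is a set $I$ of $\dim C$ indices with $u_i(y)\in Z_i^\eta$ such that the $u_i|_C$, $i\in I$, extend to affine coordinates on $\aff C$. Let $y_0\in\aff C$ be the point where these coordinates take the corresponding values in $Z_i$. The triple $(C,I,y_0)$ ranges over a finite set that does not depend on $\eta$, and $|y-y_0|=O(\eta)$. For small $\eta$ we therefore have $y_0\in\overline C$. The open cell of $\cC$ through $y_0$ then lies in $\overline C$, and the $u_i$ with $i\in I$ are constant on it. So $y_0$ is a vertex of $\cC$, which proves (b).

Fix such an $\eta$. In the coordinates $z$ on $U_v$, the complex $\cD$ is a product of $d$ intervals, the $m$-th of which is subdivided at $0,2\eta,\dots,2(a_{i_m}-1)\eta$. It has $w(v)$ vertices there. Every cell of $\cD$ has a vertex, so $\cD$ is simple by (b).

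Let $E$ be the finite set of points of the sets $U_v$ whose coordinates $z_m$ all lie in $\eta\Z$. The conditions on $\tau$ above are open. So after a small perturbation of $\tau$ we may assume that it is also injective on $E$. Put
\[\delta_i=3^{i-N}/4,\qquad c_i=1-\delta_i,\qquad\Phi=\sum_ic_i\,\varphi_i\circ u_i,\qquad G=\Phi+\varepsilon\tau.\]
Here $\varepsilon>0$ is so small that $\varepsilon|\tau|<\delta_1/8$ on every $U_v$ and $\varepsilon|\tau(\gamma_m(\pm1))|<1/(2\eta)$ at every vertex. Note that $0\le\Phi\le N$ and $\sum_{j<i}\delta_j<\delta_i/2$. The function $\varphi_i$ is convex on the closure of each piece of $Z_i^\eta$. Hence $\Phi$ and $G$ are convex on each cell of $\cD$.

\paragraph{Step 2: Pairing the cells.}
Each edge of $\cD$ is a coordinate segment near one of its vertices, so $\tau$ is constant on no edge. Thus a cell $P$ on which $\tau$ is bounded below has a unique $\tau$-minimal point $y$, which is a vertex. We say that $P$ \emph{starts} at $y$.

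Let $y\in U_v$. On $U_v$ we have $\tau=\tau(v)+\sum_m\tau(\gamma_m(z_m))$. So the cells starting at $y$ are exactly those whose $m$-th factor in $U_v$ is, for each $m$, either the point $z_m(y)$ or an adjacent interval on which $\tau\circ\gamma_m$ increases away from $z_m(y)$. Let $J(P)\subseteq[d]$ be the set of point factors, so that $\codim P=|J(P)|$.

On $U_v$, the function $G$ is also a sum of functions of the single coordinates $z_m$. On an interval factor of $P$, the corresponding summand decreases up to distance $\eta$ from $z_m(y)$ and increases afterwards. So $G|_P$ has a local minimum at a point $p_P\in E\cap U_v$ in the relative interior of $P$. By convexity this minimum is global:
\begin{equation}\label{eq:g}
g(P):=\min_PG=|J(P)|-\sum_{m\in J(P)}\delta_{i_m}+\varepsilon\tau(p_P).
\end{equation}
Distinct cells of the same codimension that start in $U_v$ have distinct values $g(P)$. If their sets $J(P)$ agree, this holds because $\tau$ is injective on $E$. Otherwise the sums in \eqref{eq:g} differ by at least $\delta_1$, while the last terms differ by less than $\delta_1/4$.

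Since $\gamma_d$ is linear, exactly one of the two intervals adjacent to $z_d(y)$ is admissible. Hence the cells starting at $y$ come in \emph{pairs} $(P,P^+)$ that agree in the first $d-1$ factors, with $d\notin J(P)$ and $J(P^+)=J(P)\cup\{d\}$. The \emph{degree} of the pair is $|J(P)|\in\{0,\dots,d-1\}$. Let $\nu_k(v)$ be the number of pairs of degree $k$ that start in $U_v$. If $v$ is flat, then every coordinate has exactly one admissible interval, and so
\begin{equation}\label{eq:nu}
\nu_k(v)=\binom{d-1}kw(v).
\end{equation}

Put $\delta(v)=\delta_{i_d}\le\frac14$. As $i_d$ is the largest index in $I(v)$, we have $\sum_{m<d}\delta_{i_m}<\delta(v)/2$. By \eqref{eq:g}, every pair of degree $k$ starting in $U_v$ satisfies
\begin{equation}\label{eq:gap}
k-\tfrac34\delta(v)<g(P)<k+\tfrac12<g(P^+)<k+1-\tfrac34\delta(v).
\end{equation}
A number $t$ \emph{splits} the pair if $g(P)\le t<g(P^+)$. By \eqref{eq:gap}, a number $t\in[k-\frac34\delta(v),k+\frac12]$ splits, among the pairs starting in $U_v$, only pairs of degree $k$. As $t$ runs through this interval, the number of split pairs grows from $0$ to $\nu_k(v)$ in steps of one. The number $-\frac12$ splits no pair.

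\paragraph{Step 3: The thresholds.}
Put $\tilde b_0=b_0-1$ and $\tilde b_k=b_k$ for $k>0$. List the vertices of $\cC$ by increasing $\tau$, and treat $k=d-1,\dots,0$ in turn. If $\tilde b_k>0$, take the shortest initial run of the unused vertices with $\sum\nu_k(v)\ge\tilde b_k$. Set $\theta_v=k+\frac12$ for all vertices of the run except the last. For the last one, choose $\theta_v\in[k-\frac34\delta(v),k+\frac12]$ so that exactly $\tilde b_k$ pairs are split in the whole run, where pairs starting in $U_v$ are tested against $\theta_v$.

By \eqref{eq:nu} and minimality, the flat vertices in this run have total weight at most $\tilde b_k/\binom{d-1}k+w^*$. Since $\|b\|\le W-dw^*$, the unused flat vertices have total weight at least $\tilde b_k/\binom{d-1}k$ when $k$ is treated. So all runs exist. Set $\theta_v=-\frac12$ for the vertices left at the end.

The sequence of the $\theta_v$ is nonincreasing and takes at most $2d+1$ values. Hence there is a bounded nonincreasing CPWL function $\theta\colon\R\to\R$ with at most $4d$ breakpoints that equals $\theta_v$ on $\tau(U_v)$ for all $v$. The function $\varepsilon t-\theta(t)$ is strictly increasing, so $\psi(t)=\max\{\varepsilon t-\theta(t),-N\}$ has the required form. Define $F$ by \eqref{eq:F}. Since $\Phi\le N$,
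\[X:=\{F\le0\}=\{G\le\theta\circ\tau\}.\]

\paragraph{Step 4: The intersections of $X$ with the cells.}
For large $T$, the half-space $X_0=\{\tau\le-T\}$ lies in $X$ and contains no vertex of $\cD$. It meets exactly those cells on which $\tau$ is unbounded below.

Let $P$ be such a cell. It has a recession direction $\mathbf r$ with $\tau(\mathbf r)<0$. The function $\Phi$ is convex and bounded on $P$, so it does not increase in direction $\mathbf r$. Neither does $\psi\circ\tau$. Translation in this direction therefore moves any compact subset of $X\cap P$, within $X\cap P$, into the convex set $X_0\cap P$. So the nonempty triangulable set $X\cap P$ is connected and has trivial homotopy groups. Hence it is contractible.

Now let $P$ start in $U_v$. Then $\theta\circ\tau\le\theta_v$ on $P$, with equality at $p_P$. Therefore
\begin{equation}\label{eq:meet}
X\cap P\ne\emptyset\iff g(P)\le\theta_v.
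\end{equation}
Along a segment from $x\in X\cap P$ to $p_P$, the function $G$ does not increase, because it is convex and minimal at $p_P$. The function $\theta\circ\tau$ does not decrease, because it is monotone on the segment and maximal at $p_P$. So $X\cap P$ is empty or star-shaped. By Lemma~\ref{lem:nerve}, $X$ is homotopy equivalent to $\cD^*(X)$.

\paragraph{Step 5: The homotopy type.}
The subcomplex $\cD^*(X_0)$ is contractible, again by Lemma~\ref{lem:nerve}. We build $\cD^*(X)$ from it by treating the pairs one after another. They are ordered by the value of $\tau$ at their starting vertex, and for the same vertex by increasing degree.

Let $(P,P^+)$ start at $y\in U_v$, and let $Q\notin\{P,P^+\}$ be a cell containing $P^+$. Then $Q$ meets $X_0$, or starts at a lower vertex, or starts at $y$ and belongs to a pair of smaller degree. So if $Q$ meets $X$, then $Q^*$ is already present when the pair is treated. There are three cases.
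\begin{itemize}
\item If $P$ does not meet $X$, then neither does $P^+\subset P$, and nothing is added.
\item If both cells meet $X$, then we add the cube $(P^+)^*$ together with its only missing proper face, the facet $P^*$. This is an elementary expansion and preserves the homotopy type.
\item Otherwise $P$ meets $X$ and $P^+$ does not. By \eqref{eq:meet}, this means that $\theta_v$ splits the pair. We attach the single cube $P^*$, whose dimension is the degree of the pair.
\end{itemize}
By Step 3, the last case occurs exactly $\tilde b_k$ times in dimension $k$, and the dimensions occur in nonincreasing order. By induction, when a cube of dimension $k\ge1$ is attached, the complex built so far is homotopy equivalent to a possibly empty wedge of spheres of dimension at least $k$. The attaching map from $S^{k-1}$ is then null-homotopic, and a wedge summand $S^k$ is added. Each cube of dimension $0$ adds a summand $S^0$. Thus $F$ realizes $b$.\qed

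\subsection{Proof of Lemma~\ref{lem:fold}}

Choose $\alpha_1,\dots,\alpha_K$ in \emph{general position}, meaning that any $d$ of them have independent linear parts and no $d+1$ have a common zero. After multiplying them by a large constant, no $d+1$ of the slabs $\{-1\le\alpha_i\le2m+3\}$ have a common point. So no $d+1$ of the slabs $\{0\le\alpha_i\le2m+2\}$ have a common point, even after constants in $[-1,1]$ are added to the $\alpha_i$. Choose the $\zeta_i$ so that any $d$ are independent, and so long that $\sum_{i\in I}(-1,1)\zeta_i\supseteq B$ for every $d$-set $I\subseteq[K]$.

Select a $d$-set $I$ and a lap for each $i\in I$. The points where each $\alpha_i$, $i\in I$, lies in its lap form an open parallelotope. On it, all other $\alpha_j$ lie outside $[0,2m+2]$, and their summands in $h$ vanish. So $h$ maps it by an invertible affine map onto $\sum_{i\in I}(-1,1)\zeta_i$. The $\binom Kdm^d$ selections give disjoint parallelotopes.\qed

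\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The wall system.}
Choose affine functions $\alpha_{L,1},\dots,\alpha_{L,K}$ on $\R^d$ in general position, and an open ball $B_L$ containing the $\binom Kd$ points where $d$ of them vanish. For $\ell=L-1,\dots,1$, apply Lemma~\ref{lem:fold} with $m=m_\ell$ and $B=B_{\ell+1}$. This gives functions $\alpha_{\ell,i}$ and a map $h_\ell$. Let $B_\ell$ be an open ball containing the closures of its parallelotopes. Put
\[u_{\ell,i}=\alpha_{\ell,i}\circ h_{\ell-1}\circ\dots\circ h_1.\]
For $\ell<L$ take $Z_{\ell,i}=Y_{m_\ell}$ with multiplicity $1$, and take $Z_{L,i}=\{0\}$ with multiplicity $a$. In lexicographic order, this is a wall system. We make it transversal by adding arbitrarily small constants to the $\alpha_{\ell,i}$ in this order, avoiding finitely many values each time. All properties above persist.

By induction, $h_{L-1}\circ\dots\circ h_1$ maps each of $\Pi=\prod_{\ell<L}\binom Kdm_\ell^d$ disjoint open sets affinely onto $B_L$, and no $u_{\ell,i}$ with $\ell<L$ takes a value in $Z_{\ell,i}$ on these sets. Each of them contains $\binom Kd$ flat vertices of weight $a^d$. No vertex has larger weight, since $|I(v)|=d$. As $\binom{K-1}{d-1}\ge d$,
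\[W-dw^*\ge\Bigl(\Pi\binom Kd-d\Bigr)a^d\ge\Pi\binom{K-1}da^d\ge\|b\|.\]
By Proposition~\ref{prop:carve}, $b$ is realized by a function \eqref{eq:F} with $\eta\le\frac12$.

\paragraph{The network.}
It remains to compute this function with architecture $A$. Let $\ell<L$, $m=m_\ell$ and $u=u_{\ell,i}$. In layer $\ell$ we use the $m+7$ neurons $\sigma(u-t)$ with $t\in Y_m\cup\{\pm\eta,\,2m+2\pm\eta\}$. Their linear combinations include $s_m(u)$, so the functions $u_{\ell+1,j}$ are available to the next layer. They also include the two tents of $\varphi_{\ell,i}(u)$ centered at $0$ and $2m+2$. On $[0,2m+2]$ we have $|s_m(t)|=1-\dist(t,\{1,3,\dots,2m+1\})$, and $s_m$ vanishes elsewhere. So the other tents add up to
\[\tfrac1\eta\,\sigma\bigl(s_m(u)-1+\eta\bigr)+\tfrac1\eta\,\sigma\bigl(-s_m(u)-1+\eta\bigr),\]
which takes two neurons in layer $\ell+1$.

Each $\varphi_{L,i}\circ u_{L,i}$ takes $2a+1$ neurons in layer $L$, and $\psi\circ\tau$ takes at most $4d+1$ neurons in layer $1$. The sum of the terms completed so far is always at least $-N$, so one neuron in each later layer carries it forward. Thus layer $\ell<L$ has at most $K(m_\ell+9)+5d$ neurons, and layer $L$ has at most $K(2a+3)+5d$. Unused neurons get weight zero.\qed

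\section{Upper Bound}

\subsection{Proof of Proposition~\ref{prop:convex}}

Let $\cP$ be the complex of the arrangement. By Lemma~\ref{lem:nerve}, $O$ has the homology of $\cP^*(O)$. Adding the blocks of Lemma~\ref{lem:blocks} in order gives a filtration of $\cP^*(O)$ by subcomplexes.

In a block $\{P_J:J\subseteq[j]\}$, the cubes $P_J^*$ are the faces of $P_{[j]}^*$ that contain the vertex $P_\emptyset^*$. The family $\Delta=\{J:P_J\cap O\ne\emptyset\}$ consists of subsets of $[j]\subseteq[e]$ and is closed under taking subsets. With product orientations, the relative cellular chain complex of this step is $C_*(\Delta)$, up to the sign of $\partial$. The long exact sequences of the filtration give $\beta_k(O)\le\sum_{\text{blocks}}h_k(\Delta)$. There are at most $R(q,e)$ flats and hence at most $R(q,e)$ blocks. The claim follows from Lemma~\ref{lem:lym}.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

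\paragraph{Reduction to a compact and generic situation.}
We may assume that $X=\{F\le0\}$ is nonempty. As a finite union of polyhedra, it has finite-dimensional homology. Choose a $d$-simplex $\Sigma=\{\alpha_0\le0,\dots,\alpha_d\le0\}$ containing cycles that generate this homology. Then $\beta_k(X\cap\Sigma)\ge\beta_k(F)$ for all $k$. The set $X\cap\Sigma$ is a finite union of polytopes, and hence a retract of an open neighborhood $U$. Every set $Y$ with $X\cap\Sigma\subseteq Y\subseteq U$ retracts to $X\cap\Sigma$ and so satisfies $\beta_k(Y)\ge\beta_k(F)$.

The sets $\{F+\sum_i\sigma(t\alpha_i)\le1/t\}$ decrease as $t\to\infty$, and their intersection is $X\cap\Sigma$. They are compact for large $t$, because $F$ is Lipschitz. Fix $t$ such that this set is compact and lies in $U$. We regard the $\sigma(t\alpha_i)$ as $d+1$ \emph{extra neurons} of layer $L$ that read the input directly.

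Small changes of the biases change a network by a uniformly small amount on $\R^d$. Let $G$ be obtained from $F+\sum_i\sigma(t\alpha_i)-1/(2t)$ by such changes, with uniform error below $1/(2t)$. Then $\{G\le0\}$ is compact and
\begin{equation}\label{eq:sandwich}
\beta_k(F)\le\beta_k(\{G<0\}),\qquad\beta_k(F)\le\beta_k(\{G\le0\}).
\end{equation}
Let $\cC_\ell$ be the set of open cells given by the signs of the pre-activations in the first $\ell$ layers, without the extra neurons, and let $\cC_0=\{\R^d\}$. On $C\in\cC_{\ell-1}$, the pre-activations of layer $\ell$ (including the extra ones if $\ell=L$) are affine, and we extend them to $\aff C$. We choose the biases layer by layer so that, for each such $C$, none of these functions is identically zero and the nonconstant ones define a simple arrangement in $\aff C$. In each layer this excludes only a finite union of proper affine subspaces of bias vectors.

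\paragraph{The second inequality.}
The function $G$ is convex on each $C\in\cC_L$, so $\{G<0\}\cap C$ is convex. By \eqref{eq:sub} and \eqref{eq:sandwich}, $\sum_k\beta_k(F)\le|\cC_L|$. On a cell of $\cC_{\ell-1}$, the $n_\ell$ original pre-activations of layer $\ell$ form an affine map of rank at most $r_\ell$. By \eqref{eq:faces} with $\lambda=1$, the cell splits into at most $\sum_{i\le r_\ell}2^i\binom{n_\ell}i$ cells of $\cC_\ell$. This proves the second inequality.

\paragraph{The first inequality.}
Let $q_+$ and $q_-$ be the numbers of neurons in layer $L$ with positive and with negative output weight, including the extra neurons. Then $q=\min\{q_+,q_-\}\le(n_L+d+1)/2$. Put $O=\{G<0\}$ if $q=q_-$, and $O=\{G>0\}$ otherwise. In both cases
\[\|\beta(F)\|\le\|\beta(O)\|.\]
In the first case this follows from \eqref{eq:sandwich}. In the second, Alexander duality gives $\beta_k(\{G\le0\})\le\beta_{d-1-k}(O)$, and we use \eqref{eq:sandwich} and $\binom{d-1}k=\binom{d-1}{d-1-k}$.

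Let $C\in\cC_{L-1}$ have dimension $e$, and let $P$ be a cell of the arrangement that the $q$ selected neurons define in $\aff C$. On $C\cap P$, the function $G$ is convex in the first case and concave in the second. So $O\cap C\cap P$ is convex, and Proposition~\ref{prop:convex} applies to $O\cap C$ if $e\ge1$.

For $k\le d-1$, the degree $j=k-\codim C$ in \eqref{eq:sub} is at most $e-1$. In particular, cells with $e=0$ contribute nothing. For $j\geq0$ we have $\binom{d-1}k=\binom{d-1}{e-1-j}\ge\binom{e-1}j$. Therefore
\begin{equation}\label{eq:sumR}
\|\beta(F)\|\le\sum_{C\in\cC_{L-1}}R(q,\dim C).
\end{equation}

To estimate this sum, put $q_\ell=n_\ell$ for $\ell<L$, $q_L=q$, and $\lambda_\ell=d/(q_\ell+d)\le1$. Since $\binom{q_\ell+e-1}{e-1}/\binom{q_\ell+e}e=e/(q_\ell+e)\le\lambda_\ell$ for $1\le e\le d$, we have
\[R(q_\ell,e)\le\binom{q_\ell+e}e\le\binom{q_\ell+d}d\lambda_\ell^{d-e}\qquad(0\le e\le d).\]
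Let $f_\ell(\lambda)=\sum_{C\in\cC_\ell}\lambda^{\codim C}$, so that $f_0=1$. The right-hand side of \eqref{eq:sumR} is at most $\binom{q_L+d}df_{L-1}(\lambda_L)$. For $1\le\ell<L$ and $0<\lambda\le1$, inequality \eqref{eq:faces} gives
\[f_\ell(\lambda)\le(1+\lambda)^d\sum_{C\in\cC_{\ell-1}}R(q_\ell,\dim C)\le(1+\lambda)^d\binom{q_\ell+d}df_{\ell-1}(\lambda_\ell).\]
Iterating this, we obtain
\[\|\beta(F)\|\le\prod_{\ell=1}^L(1+\lambda_\ell)^d\binom{q_\ell+d}d\le\prod_{\ell=1}^L\frac{(q_\ell+2d)^d}{d!}.\]
Finally, $q_L+2d\le(n_L+6d)/2$.\qed

\section{Extensions}

\subsection{Proof of Theorem~\ref{thm:grid}}

We may assume $d=e_1$, since ignoring inputs multiplies the decision region by a Euclidean space. For $j\in[d]$, let $\ell(j)$ be the last $\ell$ with $e_\ell\ge j$, and put $M_j=m_1\cdots m_{\ell(j)}$. Consider the wall system
\[u_j=x_j,\qquad Z_j=\{(i-\tfrac12)/M_j:i\in[M_j]\},\]
with all multiplicities equal to $1$. It is transversal and has $\prod_jM_j=\prod_\ell m_\ell^{e_\ell}$ vertices, all flat and of weight $1$. Since $\|b\|\le\sum_kb_k$, Proposition~\ref{prop:carve} realizes $b$ by a function \eqref{eq:F} with $\eta\le1/(2M_j)$ for all $j$.

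For $\eta'\le1/(2p)$, let $\phi_{p,\eta'}$ be the sum of the tents of height $1$ and half-width $\eta'$ centered at $(i-\frac12)/p$, $i\in[p]$. It takes at most $3p$ neurons, vanishes outside $(0,1)$, and is symmetric about $\frac12$. The folding map
\[\pi_m(t)=\sigma(mt)+2\sum_{i=1}^{m-1}(-1)^i\sigma(mt-i)\]
of \cite{MPCB} takes $m$ neurons. It maps each interval $[\frac{i-1}m,\frac im]$, $i\in[m]$, affinely onto $[0,1]$, and it maps $\R\setminus(0,1)$ into itself. Hence $\phi_{mp,\eta'}=\phi_{p,m\eta'}\circ\pi_m$ on $\R$ whenever $\eta'\le1/(2mp)$.

It follows that $\varphi_j=\phi_{M_j,\eta}$ can be computed with $m_\ell$ neurons in each layer $\ell<\ell(j)$ and $3m_{\ell(j)}$ neurons in layer $\ell(j)$. In layer $\ell$ these add up to $m_\ell e_{\ell+1}+3m_\ell(e_\ell-e_{\ell+1})$ neurons. As before, $\psi\circ\tau$ takes $4e_1+1$ neurons in the first layer, and the running sum takes one neuron in each later layer.\qed

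\subsection{Proofs of Corollaries~\ref{cor:all} and~\ref{cor:size}}

The width conditions of Theorem~\ref{thm:grid} hold if $n_\ell\ge e_\ell(3m_\ell+5)$ for all $\ell$. If all $m_\ell\ge2$, then $m_1^{e_1}\ge(m_1-1)^{e_1}+e_1$ implies
\begin{equation}\label{eq:minus}
\prod_\ell m_\ell^{e_\ell}-e_1\ge\prod_\ell(m_\ell-1)^{e_\ell}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For $1\le r\le n$ we have $\sum_{i\le r}2^i\binom ni\le(2\mathrm en/r)^r\le(2n/r)^{3r}$, where $\mathrm e$ is Euler's number. So Proposition~\ref{prop:upper} gives the upper bound.

For the converse, put $e_\ell=\min\{d,\lfloor n_1/14\rfloor,\dots,\lfloor n_\ell/14\rfloor\}$, so that $r_\ell/28\le e_\ell\le r_\ell$. Put $y_\ell=n_\ell/e_\ell\ge14$ and $m_\ell=\lfloor(y_\ell-5)/3\rfloor\geq3$. If $y_\ell\le32$, then $m_\ell-1\ge2\ge(2y_\ell)^{1/6}$. If $y_\ell>32$, then $m_\ell-1\ge(y_\ell-11)/3\ge(2y_\ell)^{1/6}$. Since $y_\ell\ge n_\ell/r_\ell$, the right-hand side of \eqref{eq:minus} is at least $2^{H(A)/168}$, and Theorem~\ref{thm:grid} applies.
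\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Take $L=\max\{1,\lceil(\log_2B)/e\rceil\}$, $e_\ell=e$, $m_\ell=3$ and $n_\ell=14e$. Then $B\le2^{eL}$, so $b$ is realized by Theorem~\ref{thm:grid} and \eqref{eq:minus}. The size is $14eL\le14(e+\log_2B)$.

Conversely, let $\beta(F)=b$. The second inequality of Proposition~\ref{prop:upper} gives $B\le3^{n_1+\dots+n_L}$. Moreover, $F$ factors through $T_1$, which has some rank $r\le n_1$. So $\{F\le0\}$ is the product of a Euclidean space and a finite union of polyhedra in $\R^r$. Such a set has no homology in degrees $k\ge\max\{r,1\}$. Hence $n_1\ge e$.
\end{proof}

\end{document}
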